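# Counterfactual Evaluation of Monotone Incentives via a Few Logging Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent who offers one of $K$ incentives to each customer often knows that a larger incentive cannot lower the expected response. We determine how much data this knowledge saves when the response may depend arbitrarily on the customer. The answer depends on the number $R$ of logging campaigns. Any $N$ policies can be evaluated to accuracy $\varepsilon$ from
$$O\big(w^{1-1/R}K^{1/R}\,\varepsilon^{-2}\log N\big)$$
samples, where $w$ is the size of the largest union of $\lceil1/\varepsilon\rceil$ antichains in the order on the incentives. For large $N$, we prove matching lower bounds for every partial order when $R=1$ or $R\ge\log(K/w)$, and for total orders at every fixed $R$. On a total order, one campaign gains nothing from monotonicity, two replace $K$ by $\sqrt{K/\varepsilon}$, and $\Theta(\log(\varepsilon K))$ are necessary and sufficient to remove $K$. The same rates govern policy optimization under a budget with unknown monotone costs. Our method has an oracle-efficient version and yields a cross-validation procedure for response models.

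## 1 Introduction

Learning from logged bandit feedback means comparing policies on data in which each customer received only one action. With $K$ actions and $N$ policies, importance weighting needs about $K\varepsilon^{-2}\log N$ samples. The factor $K$ is prohibitive when the actions are finely graded discounts or doses.

Lopez et al. (2020) proposed to exploit the fact that responses to such actions are monotone. They argued that this reduces the factor $K$ to $\log K$ when the response is the same for all customers. They left open the benefit for richer responses, how to use monotonicity in importance-weighted methods, and how to cross-validate with several logging policies.

Their $\log K$ bound (their Proposition 3) does not hold uniformly. For a strictly increasing response and enough data, the monotonicity constraint is inactive with high probability, so least squares behaves as if it were absent. We show that an even larger benefit is nevertheless available, provided the agent logs more than once.

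| Order on the actions | Campaigns | Minimax sample size, in units of $\varepsilon^{-2}\log N$ |
|---|---|---|
| Any | $R=1$ | $\Theta(K)$ |
| Total, with $K\ge1/\varepsilon$ | Any fixed $R$ | $\Theta_R\big(\varepsilon^{-1}(\varepsilon K)^{1/R}\big)$ |
| Any | Any $R\ge\log(K/w)$ | $\Theta(w)$ |

Unordered actions have $w=K$. Thus neither monotonicity nor repeated logging improves the worst-case rate alone.

The exponent $1/R$ is familiar from searching a sorted list in $R$ rounds. Here, however, each customer is seen once, and the place where a customer's response jumps may be impossible to predict from the features. Our method never tries to locate it. It refines the log only where some policy's value remains uncertain.

Section 2 reviews earlier work and Section 3 describes the data. Section 4 states the bounds, Section 5 presents the method, and Section 6 discusses what remains open. Proofs are in the appendices.

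## 2 Related Work

**Off-Policy Evaluation.** Without structure, importance weighting is minimax optimal when contexts do not repeat (Wang, Agarwal, and Dudík 2017). Continuous actions are usually handled by assuming smooth rewards or by smoothing the policies (Kallus and Zhou 2018; Krishnamurthy et al. 2020). Douglas, Persson, and Provost (2026) design logs that minimize the error of importance weighting. We allow discontinuous rewards and evaluate unsmoothed policies.

**Threshold Queries.** The closest work is Okoroafor et al. (2023). They estimate the average of an adversarial sequence of monotone functions on $K$ ordered points from $O(\varepsilon^{-3}\log K)$ queries. In our terms, they evaluate the $K$ constant policies and redeploy after every customer. We take from them the idea of running exponential weights on the gaps between upper and lower brackets. Our contributions are the refinement rule that works with only $R$ deployments, the treatment of personalized policies and partial orders, and the lower bounds. Castiglioni, Lunghi, and Marchesi (2026) estimate multivariate distribution functions with adaptive queries and no contexts.

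**Partial Orders and Lower Bounds.** Chain partitions and width appear in active monotone classification (Tao 2025). For real-valued responses, we find that the relevant invariant is that of Greene and Kleitman (1976). For unordered actions, tight regret lower bounds are due to Ito (2024) and Chase, Ito, and Mehalel (2025). We borrow Ito's device of hiding a good policy among random sign patterns.

## 3 Background: Learning from Several Logged Campaigns

Customers $x_1,x_2,\dots$ are drawn independently from an unknown distribution $\mathcal P$. The action set $\mathcal Y$ has $K\ge2$ elements. Giving action $y$ to customer $x$ produces a reward $r\in[0,1]$ and a cost $s\in[0,1]$. Their joint law depends only on $(x,y)$, and their means are $f(x,y)$ and $g(x,y)$. A policy $\pi$ has value and cost
$$V(\pi)=\mathbb E f(x,\pi(x)),\qquad C(\pi)=\mathbb E g(x,\pi(x)).$$
The agent is given a class $\Pi$ of at most $N$ deterministic policies, where $N\ge2$.

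The agent treats at most $n$ customers in at most $R$ consecutive *campaigns*. Before each campaign it uses earlier data to fix the campaign's size and logging rules. Each rule chooses an action from the current customer's features and private randomness. The case $R=1$ is the usual batch setting, and $R=n$ is full adaptivity.

Logarithms are natural, and $\lesssim,\gtrsim$ hide universal constants.

## 4 Incentive Allocation with Ordered Actions

**Example 1** (Percentage discounts). A larger discount raises both the probability of a purchase and the expected payout. Both curves are unknown and vary between customers. Discounts on different products need not be comparable. Efficacy and toxicity in dose finding have the same form.

**Assumption 1** (Monotone rewards and costs). The set $\mathcal Y$ carries a known partial order $\preceq$. For every $x$, both $f(x,\cdot)$ and $g(x,\cdot)$ are nondecreasing.

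We study two tasks.

- **Evaluation.** With probability at least $0.9$, estimate $V(\pi)$ within $\varepsilon$ for all $\pi\in\Pi$ simultaneously.
- **Constrained optimization.** Given a budget $m$ met by some policy in $\Pi$, return a policy $\hat\pi$ such that, with probability at least $0.8$,
$$C(\hat\pi)\le m+\varepsilon,\qquad V(\hat\pi)\ge\max\{V(\pi):\pi\in\Pi,\ C(\pi)\le m\}-\varepsilon .$$
The output may be randomized and need not belong to $\Pi$.

Let $n_{\rm eval}(R,\varepsilon)$ and $n_{\rm opt}(R,\varepsilon)$ be the least sample sizes that suffice for every feature space, every class of at most $N$ policies, and every environment satisfying Assumption 1. Then
$$n_{\rm opt}(R,2\varepsilon)\le2\,n_{\rm eval}(R,\varepsilon).\tag{1}$$
Indeed, one can evaluate $V$ and $C$ side by side, then maximize $\hat V$ subject to $\hat C\le m+\varepsilon$.

Put $k=\lceil1/\varepsilon\rceil$, and let $w$ be the largest size of a union of $k$ antichains in $\mathcal Y$. The theorem of Greene and Kleitman (1976) states that
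$$w=\min\sum_\Gamma\min(|\Gamma|,k),\tag{2}$$
where the minimum is over partitions of $\mathcal Y$ into chains $\Gamma$. A total order has $w=\min(K,k)$.

**Proposition 1** (Upper bound). *Let $\varepsilon,\delta\in(0,1)$ and $R\ge1$. Let $n$ be a multiple of $R$ with*
$$n\ge2^{19}\,w^{1-1/R}K^{1/R}\,\varepsilon^{-2}\log(3N/\delta).$$
*The procedure of Section 5 uses $R$ campaigns of equal size and satisfies $\max_{\pi\in\Pi}|\hat V(\pi)-V(\pi)|\le\varepsilon$ with probability at least $1-\delta$.*

*Proof.* See Appendix A.

The constant does not depend on $R$, so $\lceil\log(eK/w)\rceil$ campaigns replace $K$ by $O(w)$. On a total order, we can also relabel the at most $N$ actions recommended for each customer by their ranks. Hence $O(\varepsilon^{-3}\log N)$ samples and $\lceil\log N\rceil$ campaigns suffice even for a continuum of actions.

**Proposition 2** (Lower bounds). *Let $\varepsilon\le1/128$ and $N\ge K^{33}$. Let $n^*$ denote either $n_{\rm eval}(R,\varepsilon)$ or $n_{\rm opt}(R,\varepsilon)$.*

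*(a) For every partial order and every $R$, we have $n^*\gtrsim w\,\varepsilon^{-2}\log N$. This holds even for costs that are known and depend only on the action.*

*(b) For every partial order and $R=1$, we have $n^*\gtrsim K\varepsilon^{-2}\log N$.*

*(c) Suppose the order is total, $K\ge1/\varepsilon$, and $N\ge K^{100\min(R,\log K)}$. With $B=(\varepsilon K)^{1/R}$,*
$$n^*\gtrsim\frac{B}{\min(R,\,1+\log B)}\cdot\frac{\log N}{\varepsilon^3}.$$

*Proof.* See Appendix B.

These bounds give the table in Section 1. Part (c) also shows that the rate $O(\varepsilon^{-3}\log N)$ forces $B=O(1)$. It therefore requires $\Omega(\log(\varepsilon K))$ campaigns.

Lopez et al. take the cost to be a known function of the action, and suggest that estimation is then harder than optimization. The next statement, which uses the standard rounding argument from posted pricing (Kleinberg and Leighton 2003), quantifies this.

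**Proposition 3** (Known costs). *If $g$ is known and depends only on $y$, one campaign with $O(w\,\varepsilon^{-2}\log N)$ samples suffices for constrained optimization.*

*Proof.* See Appendix C.

With known costs and one log, evaluation is thus harder than optimization by a factor of order exactly $K/w$. With unknown costs, optimization inherits the rates of evaluation.

## 5 Policy Evaluation via Refined Logging

Fix a chain partition attaining (2), and put
$$\kappa_\Gamma=\min(|\Gamma|,k)^{1-1/R}|\Gamma|^{1/R},\qquad\kappa=\sum_\Gamma\kappa_\Gamma,\qquad v=2^{12}\kappa,\qquad\tau=\frac1{8k}.$$
Hölder's inequality gives $\kappa\le w^{1-1/R}K^{1/R}$.

The response to an action $a$ lies between its average over a window just below $a$ and its average over a window just above $a$. Wide windows give low variance but may leave a large gap. Each campaign will either use such a bracket or move logging mass toward $a$ for the next campaign.

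### 5.1 Refining the log on one chain

The following rule takes distributions $q_1,\dots,q_R$ on a chain $\Gamma=\{1,\dots,L\}$. At step $j$ it produces a logging distribution $p_j$. For each action $a$, it also produces an integer *credit* $c_j(a)$ and endpoints $a^-\le a\le a^+$. The credit is the weight given to that step's bracket.

If $L\le k$, take $p_j$ uniform, $c_j(a)=1$, and $a^-=a^+=a$.

If $L>k$, take $p_1$ uniform and put $h=2^{-12}/\kappa_\Gamma$. Write $p_j[a,b]$ for the mass between $a$ and $b$ inclusive, in either order. For an integer $c\ge1$, define
$$a^+=\min\{b\ge a:p_j[a,b]\ge c^2h\},\qquad a^-=\max\{b\le a:p_j[a,b]\ge c^2h\},$$
with $a^+=L+1$ or $a^-=0$ if the corresponding set is empty. Call $c$ *admissible* at $a$ if
$$q_j(\{a,\dots,a^+-1\})\le\tau/c^2\quad\text{and}\quad q_j(\{a^-+1,\dots,a\})\le\tau/c^2.\tag{3}$$
Zero is always admissible. Let $c_j(a)$ be the largest admissible integer not exceeding $R-\sum_{i<j}c_i(a)$, and use the endpoints belonging to it. Finally, set
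$$p_{j+1}(a)\ \propto\ p_j(a)\sum_bq_j(b)\,\frac{h}{2(p_j[a,b]+h)^2}.\tag{4}$$
Note that $p_j$ depends only on $q_1,\dots,q_{j-1}$.

**Lemma 1.** *For all inputs $q_1,\dots,q_R$, the following hold.*

*(i) Every action $a$ satisfies $\sum_{j=1}^Rc_j(a)=R$.*

*(ii) Let $\varphi:\Gamma\to[0,1]$ be nondecreasing, extended by $\varphi(0)=0$ and $\varphi(L+1)=1$. At every step $j$,*
$$\sum_{a:\,c_j(a)\ge1}q_j(a)\,c_j(a)\,\big(\varphi(a^+)-\varphi(a^-)\big)\le4\tau .$$

*Proof.* See Appendix A.

### 5.2 Sharing information across customers

Split $\{1,\dots,n\}$ into consecutive campaigns $\mathcal T_1,\dots,\mathcal T_R$ of equal size. We construct distributions $W_t$ on $\Pi$, starting with $W_1$ uniform. On each chain, let $q^x_t$ be the law of $\pi(x)$ for $\pi\sim W_t$, conditioned on that chain. If the chain has probability zero, take $q_t^x$ uniform.

**Logging campaign $j$.** For each $t\in\mathcal T_j$:

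1. Draw and record a fresh uniform tuple $\sigma_t=(t_1,\dots,t_{j-1})\in\mathcal T_1\times\dots\times\mathcal T_{j-1}$.
2. On each chain, compute $p_j$ from the inputs $q^{x_t}_{t_1},\dots,q^{x_t}_{t_{j-1}}$.
3. Choose chain $\Gamma$ with probability $\kappa_\Gamma/\kappa$, and draw $y_t$ from its $p_j$. Call the resulting action distribution $\rho_t$.

This is one randomized logging policy, determined by the earlier campaigns.

**Processing campaign $j$.** After the campaign ends, read its records in order. For record $t$, use $q^{x_t}_t$ as the $j$th input on each chain. For each action $a$, with $c=c_j(a)$, put
$$U_t(a)=\frac{c\,r_t\,\mathbf 1\{y_t\in[a,a^+]\}}{\rho_t([a,a^+])},\qquad D_t(a)=\frac{c\,r_t\,\mathbf 1\{y_t\in[a^-,a]\}}{\rho_t([a^-,a])}.$$
Intervals are taken within the chain of $a$. Set $U_t(a)=c$ if $a^+=L+1$, set $D_t(a)=0$ if $a^-=0$, and set both to zero if $c=0$.

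Write $G_t=U_t-D_t$, and abbreviate $U_t(\pi(x_t))$ to $U_t(\pi)$, and likewise for $D_t$ and $G_t$. With $\eta=\varepsilon/(16v)$, update
$$W_{t+1}(\pi)\ \propto\ W_t(\pi)\,e^{\eta G_t(\pi)}.$$

**Output.** Return $\hat V(\pi)=\frac1n\sum_tU_t(\pi)$.

### 5.3 Counterfactual cross-validation

For a bounded function $u(x,y)$, let $\|u\|_*=\sup_\pi|\mathbb E\,u(x,\pi(x))|$, with the supremum over all measurable policies. Optimizing a response model $\hat f$ over any feasible set loses at most $2\|\hat f-f\|_*$ in value. This norm therefore controls plug-in allocation for all costs and budgets at once. The minimum-distance method of Yatracos (1985) turns Proposition 1 into a selection rule for it.

**Proposition 4.** *Let $f_1,\dots,f_N$ be arbitrary $[0,1]$-valued response models. With $R$ campaigns and $O(w^{1-1/R}K^{1/R}\varepsilon^{-2}\log(N/\delta)+R)$ samples, one can select $\hat\imath$ such that, with probability at least $1-\delta$,*
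$$\|f_{\hat\imath}-f\|_*\le3\min_i\|f_i-f\|_*+\varepsilon .$$

*Proof.* See Appendix C.

### 5.4 Implementation

The procedure above enumerates $\Pi$. This can be avoided with unlabeled customers and the usual cost-sensitive oracle, which maximizes $\sum_iu_i(\pi(x_i))$ over $\Pi$ for given customers $x_i$ and vectors $u_i\in\mathbb R^K$.

**Proposition 5.** *Given this oracle and a sampler for $\mathcal P$, evaluation is possible with $R$ campaigns and $n=O(R\,w^{1-1/R}K^{1/R}\varepsilon^{-2}\log N)$ treated customers. The numbers of oracle calls, unlabeled draws and arithmetic operations are polynomial in $n$ and $K$.*

*Proof.* See Appendix D.

## 6 Discussion

Monotonicity reduces the effective number of actions from $K$ to the Greene–Kleitman number $w$. Much of this saving is available in a short experiment: a single pilot campaign already reduces $K$ to $\sqrt{Kw}$.

Two gaps remain. On total orders with growing $R$, our bounds differ by the factor $\min(R,1+\log B)$, which is at most $1+\sqrt{\log(\varepsilon K)}$. On general partial orders we determine both ends of the trade-off, and we do not claim that the interpolation is tight.

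Our lower bounds are worst-case over policy classes. Our upper bounds require the agent to design the logs, and they impose the budget only on the final policy. We report no experiments and have not optimized the constants.

## Appendix A: Proof of Proposition 1

### A.1 Proof of Lemma 1

Both claims are immediate if $L\le k$, so assume $L>k$.

**Normalization.** Fix $b$. As $a$ runs over $b,\dots,L$, the intervals $(p_j[a,b]-p_j(a),\,p_j[a,b]]$ are disjoint. Therefore
$$\sum_{a\ge b}\frac{p_j(a)\,h}{(p_j[a,b]+h)^2}\le\int_0^\infty\frac{h\,du}{(u+h)^2}=1.$$
The same holds for $a\le b$. The right side of (4) thus sums to at most one, and normalizing can only increase it.

**Growth.** Suppose $c\ge1$ is inadmissible at $a$ in step $j$. One of the sets in (3) has $q_j$-mass above $\tau/c^2$. That set is nonempty, so it contains $a$. Each of its elements $b$ satisfies $p_j[a,b]<c^2h$. Hence
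$$p_j(a)<c^2h,\qquad p_{j+1}(a)\ge p_j(a)\,\frac{\tau}{c^2}\,\frac{h}{2(2c^2h)^2}=p_j(a)\,\frac{\tau}{8hc^6}.\tag{5}$$

**Part (i).** Write $c_j=c_j(a)$. By construction $\sum_jc_j\le R$. Suppose the inequality is strict. Then $c_j+1$ never exceeds the remaining credit, so it is inadmissible at every step $j$. By (5),
$$\frac1L\prod_{j<R}\frac{\tau}{8h(c_j+1)^6}\le p_R(a)<(c_R+1)^2h.$$
The arithmetic–geometric mean inequality gives $\prod_{j\le R}(c_j+1)\le2^R$. It follows that
$$\Big(\frac{\tau}{8h}\Big)^R<\frac{\tau L}{8}\,64^R .$$
Our parameters give $\tau/(8h)=64(L/k)^{1/R}$. So $1/k<\tau/8$, which is false.

**Part (ii).** Expand $\varphi(a^+)-\varphi(a)$ into the increments $\varphi(u+1)-\varphi(u)$ for $a\le u<a^+$. Fix $u$, and put $\lambda(a)=q_j(\{a,\dots,u\})$.

If $a$ contributes to this increment, (3) gives $\lambda(a)\le\tau/c_j(a)^2\le\tau$. The intervals $(\lambda(a)-q_j(a),\lambda(a)]$ are disjoint. Summing over the contributing $a$ with $q_j(a)>0$, the coefficient of the increment is at most
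$$\sum_aq_j(a)\sqrt{\tau/\lambda(a)}\le\int_0^\tau\sqrt{\tau/\lambda}\,d\lambda=2\tau .$$
The increments are nonnegative and sum to at most one. So the terms $\varphi(a^+)-\varphi(a)$ contribute at most $2\tau$. The terms $\varphi(a)-\varphi(a^-)$ are handled symmetrically. ∎

### A.2 Accuracy of the estimates

Let $\mathbb E_t$ denote expectation given the first $t-1$ records, which determine $W_1,\dots,W_t$. Let $\mathbb E'_t$ condition also on $(x_t,\sigma_t)$.

**Moments.** Let $a$ have credit $c\ge1$. Any of its windows whose endpoints lie in the chain has $\rho_t$-probability at least $c^2/v$. At least one window is of this kind. Otherwise the two sets in (3) would cover the chain and give $1\le2\tau$. In particular, $c^2\le v$. Consequently
$$0\le U_t,D_t\le v,\qquad\mathbb E'_tU_t^2\le v,\qquad\mathbb E'_tD_t^2\le v,\qquad\mathbb E'_tG_t^2\le2v.\tag{6}$$

**Brackets.** Put $\varphi=f(x_t,\cdot)$, extended on each chain as in Lemma 1. Monotonicity gives
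$$c\,\varphi(a^-)\le\mathbb E'_tD_t(a)\le c\,\varphi(a)\le\mathbb E'_tU_t(a)\le c\,\varphi(a^+).\tag{7}$$
Apply Lemma 1(ii) to each chain, and average with the probabilities that $W_t$ assigns to the chains. This gives
$$\sum_\pi W_t(\pi)\,\mathbb E'_tG_t(\pi)\le4\tau.\tag{8}$$

**Total credit.** Fix $\pi$ and the realized sequence $W_1,\dots,W_n$. Let $c_j(x;t_1,\dots,t_j)$ be the step-$j$ credit of $\pi(x)$ under the inputs $q^x_{t_1},\dots,q^x_{t_j}$. For $t\in\mathcal T_j$, the pair $(x_t,\sigma_t)$ is independent of the past. So (7) places the number
$$A_t=\operatorname*{avg}_{t_1,\dots,t_{j-1}}\int c_j(x;t_1,\dots,t_{j-1},t)\,f(x,\pi(x))\,d\mathcal P(x)$$
between $\mathbb E_tD_t(\pi)$ and $\mathbb E_tU_t(\pi)$. Here each $t_i$ ranges over $\mathcal T_i$. Lemma 1(i) holds for every input sequence, so
$$\sum_tA_t=\frac nR\operatorname*{avg}_{t_1,\dots,t_R}\int\sum_{j=1}^Rc_j(x;t_1,\dots,t_j)\,f(x,\pi(x))\,d\mathcal P(x)=nV(\pi).$$
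On every sample path, therefore,
$$\sum_t\mathbb E_tD_t(\pi)\le nV(\pi)\le\sum_t\mathbb E_tU_t(\pi).\tag{9}$$

**Concentration.** Suppose $|X_t|\le v$ and $\mathbb E_tX_t^2\le2v$. Since $\eta v\le1$,
$$\mathbb E_te^{\eta X_t}\le1+\eta\,\mathbb E_tX_t+2\eta^2v.\tag{10}$$
Thus $\exp\sum_{u\le t}(\eta X_u-\eta\mathbb E_uX_u-2\eta^2v)$ is a supermartingale.

Put $\Delta=2\eta vn+\eta^{-1}\log(3N/\delta)$. Apply Markov's inequality with $X_t=D_t(\pi)$ and with $X_t=-U_t(\pi)$. By (9), with probability at least $1-2\delta/3$, every $\pi\in\Pi$ satisfies
$$\sum_tD_t(\pi)-\Delta\le nV(\pi)\le\sum_tU_t(\pi)+\Delta.$$

Next, let $\Phi_t=\sum_\pi\exp(\eta\sum_{u\le t}G_u(\pi))$. By (8) and (10),
$$\mathbb E_t\Phi_t\le(1+4\tau\eta+2\eta^2v)\,\Phi_{t-1}.$$
Since $\Phi_0\le N$, Markov's inequality gives $\max_\pi\sum_tG_t(\pi)\le4\tau n+\Delta$ with probability at least $1-\delta/3$.

On both events, every $\pi\in\Pi$ satisfies
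$$-\Delta/n\le\hat V(\pi)-V(\pi)\le4\tau+2\Delta/n.$$
The assumed sample size gives $n\ge128v\varepsilon^{-2}\log(3N/\delta)$, so $\Delta/n\le\varepsilon/4$. Also $4\tau\le\varepsilon/2$. ∎

## Appendix B: Proof of Proposition 2

We bound $n_{\rm opt}(R,2\varepsilon)$ from below. By (1), this covers both choices of $n^*$. We may assume that a procedure uses exactly $n$ samples, and we include its private randomness in the initial history.

For an integer $Q\ge K^{32}$, to be chosen in each part, put
$$\gamma=16\varepsilon,\qquad k'=\lfloor1/(4\gamma)\rfloor\ge2,\qquad T=\lfloor\log Q/(24\gamma^2)\rfloor\gtrsim\varepsilon^{-2}\log Q.$$

We will use the following fact twice. If $\mu\in[1/4,3/4]$ and $|\mu'-\mu|\le\gamma$, the likelihood ratio of $\mathrm{Ber}(\mu')$ to $\mathrm{Ber}(\mu)$ has variance at most $6\gamma^2$ under $\mathrm{Ber}(\mu)$. Let $\Lambda$ be a product of at most $2T$ such ratios, each selected before its outcome is seen. Dividing $\Lambda^2$ by $1+6\gamma^2$ for each selected factor gives a supermartingale. Hence
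$$\mathbb E\Lambda^2\le(1+6\gamma^2)^{2T}\le\sqrt Q.\tag{11}$$

### B.1 Hiding a good policy

A customer is $x=(z,\xi_1,\dots,\xi_Q)$, where the $\xi_i$ are independent uniform signs, independent of $z$. Let $g(z,y)\in[1/4,3/4]$ be nondecreasing in $y$. Under the *null* $\mathbb P_0$, reward and cost are independent Bernoulli variables with mean $g(z,y)$.

A *site* is a map $J(z)\in\mathcal Y$ such that $|g(z,y)-g(z,J(z))|\ge\gamma$ for every $y\ne J(z)$ comparable with $J(z)$. Fix a site and a fallback action $J'(z)\ne J(z)$. For $i\in[Q]$, define:

- the environment $\mathbb P_i$, which changes only the mean reward, to $g(z,y)+\gamma\xi_i\mathbf 1\{y=J(z)\}$;
- the policy $\pi_i$, which plays $J(z)$ if $\xi_i=1$ and $J'(z)$ otherwise.

Each $\mathbb P_i$ satisfies Assumption 1. Call time $t$ a *hit* if $y_t=J(z_t)$, and let $S$ be the number of hits.

**Lemma 2.** *Suppose that all the $\pi_i$ belong to $\Pi$ and have cost $m$. If $n\le KT$ and $\mathbb P_0(S>T)\le1/2$, then under some $\mathbb P_i$ the procedure solves constrained optimization to accuracy $2\varepsilon$ with probability at most $0.6$.*

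*Proof.* Let $\Lambda_i(t)$ be the product of the likelihood ratios of $\mathbb P_i$ to $\mathbb P_0$ over those of the first $T$ hits that occur by time $t$. Put $\bar\Lambda=Q^{-1}\sum_i\Lambda_i$. These are $\mathbb P_0$-martingales, and $\Lambda_i(n)$ is the density of $\mathbb P_i$ on $\{S\le T\}$.

At each of these hits, writing $g=g(z_t,y_t)$, the increment of $\bar\Lambda$ is
$$\frac{\gamma(r_t-g)}{g(1-g)}\cdot\frac1Q\sum_i\Lambda_i(t-1)\,\xi_{t,i}.$$
At other times it is zero. To bound its second moment, integrate out $r_t$, drop the indicator of a hit, and use the independence of the fresh signs. By (11), the result is at most $6\gamma^2Q^{-1/2}$. Thus $\mathbb E_0|\bar\Lambda(n)-1|\le\sqrt{6\gamma^2n}\,Q^{-1/4}$, and
$$\operatorname*{avg}_i\mathbb P_i(S>T)\le\tfrac12+\sqrt{6\gamma^2n}\,Q^{-1/4}.$$

Put $\alpha_i=\mathbb E_x[\hat\pi(J(z)\mid x)\,\xi_i]$. Under $\mathbb P_i$, we have $V(\hat\pi)-C(\hat\pi)=\gamma\alpha_i$ and $V(\pi_i)=m+\gamma/2$. Success therefore implies $\gamma\alpha_i\ge\gamma/2-4\varepsilon$, that is, $\alpha_i\ge1/4$.

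Bessel's inequality gives $\sum_i\alpha_i^2\le1$, so at most 16 indices have $\alpha_i\ge1/4$. By Cauchy–Schwarz and (11),
$$\operatorname*{avg}_i\mathbb P_i(\alpha_i\ge1/4,\ S\le T)\le Q^{1/4}\sqrt{16/Q}=4Q^{-1/4}.$$
The average success probability is thus at most
$$\tfrac12+\big(4+\tfrac12\sqrt{K\log Q}\big)Q^{-1/4}.$$
This is below $0.6$ because $Q\ge K^{32}\ge2^{32}$. ∎

### B.2 Arbitrarily many campaigns: part (a)

Let $A$ be a largest union of $k'$ antichains. Then $|A|\ge2$. Keeping the $k'$ largest of $k$ disjoint antichains shows that $|A|\ge(k'/k)w\gtrsim w$.

Let $\ell_<(y)$ be the largest size of a chain in $A$ strictly below $y$. Let $\ell_\le(y)$ be the largest size of one weakly below $y$. Set
$$g(y)=\tfrac14+\gamma\big(\ell_<(y)+\ell_\le(y)\big)\in[1/4,3/4].$$
This function is nondecreasing. For $a\in A$ we have $\ell_\le(a)=\ell_<(a)+1$. For $y\prec y'$ we have $\ell_<(y)\le\ell_\le(y)\le\ell_<(y')\le\ell_\le(y')$. Hence every map into $A$ is a site.

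Enumerate $A$ cyclically as $(a_u)$, with $u\in\mathbb Z_{|A|}$, and let $z$ be uniform on $\mathbb Z_{|A|}$. Use the sites $J_l(z)=a_{l+z}$ with fallbacks $J_{l+1}$. Take $Q=\lfloor N/K\rfloor$, and let $\Pi$ consist of the resulting $|A|Q\le N$ policies. They all have the same cost, which we take as $m$.

The sites share one null, and their hit counts sum to at most $n$. If $n\le|A|T/2$, some site has $\mathbb P_0(S>T)\le1/2$ by Markov's inequality. Lemma 2 then shows that the procedure fails. ∎

### B.3 One campaign: part (b)

Use the same cyclic construction with $A$ replaced by all of $\mathcal Y$. Give each site its own null:
$$g_l(z,y)=\begin{cases}1/2,&y=J_l(z),\\3/4,&y\succ J_l(z),\\1/4,&\text{otherwise.}\end{cases}$$
By cyclic symmetry, the cost of the policies for site $l$ under $g_l$ does not depend on $l$. Take this cost as $m$.

With one campaign, the law of the pairs $(x_t,y_t)$ is the same under all these nulls. The expected hit counts therefore sum to $n$. If $n\le KT/2$, Lemma 2 applies to some site. ∎

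### B.4 A total order and $R$ campaigns: part (c)

If $B\le e^2$, part (a) suffices because $w\ge1/\varepsilon$. Otherwise $R<\log K$, and we put
$$b=\lfloor B/e\rfloor\ge2,\qquad M=R+\lfloor R/\log B\rfloor,\qquad Q=\lfloor(N/K)^{1/(M+1)}\rfloor .$$
Since $M+1\le2.5R$, we have $Q\ge K^{32}$ and $\log Q\gtrsim(\log N)/R$. Also
$$M\log b\le R(1+1/\log B)(\log B-1)\le\log(\varepsilon K).$$
It follows that
$$k'Mb\le k'b^M\le K-1.\tag{12}$$

**Construction.** Reserve the lowest action as the fallback. Above it take $k'$ consecutive blocks, each identified with $[b]^M$ in lexicographic order.

The feature $z$ consists of a uniform shift $u\in\mathbb Z_{k'}$ and uniform digits $d_{i,\theta}\in[b]$ for $i\in[M]$ and $\theta\in[Q]$. All these variables are independent. The environment has hidden indices $\theta_{l,i}\in[Q]$, for $l\in\mathbb Z_{k'}$ and $i\in[M]$.

Let $J_l(z)$ be the element $(d_{1,\theta_{l,1}},\dots,d_{M,\theta_{l,M}})$ of block $l+u$, and set
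$$g(z,y)=\tfrac14+\gamma\sum_l\big(\mathbf 1\{y\ge J_l(z)\}+\mathbf 1\{y>J_l(z)\}\big).$$
Each $J_l$ is a site. Because of the shift, its policies have cost $m=1/4+\gamma k'/2$, whatever $l$ and the hidden indices are. Let $\Pi$ contain these policies for every $l$ and every value of $(\theta_{l,1},\dots,\theta_{l,M})$. There are at most $k'Q^{M+1}\le N$ of them.

Draw the hidden indices independently and uniformly, and let $\mathbb P$ be the resulting mixture of nulls.

For $0\le i\le M$, let the *cell* $I_{l,i}(z)$ consist of the actions in block $l+u$ that share their first $i$ digits with $J_l(z)$. These cells are nested intervals, and the last is $\{J_l(z)\}$. Time $t$ hits the cell if $y_t\in I_{l,i}(z_t)$, which we abbreviate to $y_t\in I_{l,i}$.

Let $\operatorname{dep}_l(t)$ be the number of cells $I_{l,0},\dots,I_{l,M}$ that were hit more than $T$ times before the campaign containing $t$. By nesting, $\operatorname{dep}_l(t)<i$ means that $I_{l,i-1}$ had been hit at most $T$ times.

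**A digit cannot be predicted until its parent cell has been explored.** We claim that, for $1\le i\le M$,
$$\mathbb P\big(y_t\in I_{l,i},\ \operatorname{dep}_l(t)<i\big)\le\frac1b\,\mathbb P\big(y_t\in I_{l,i-1},\ \operatorname{dep}_l(t)<i\big)+Q^{-1/4}.\tag{13}$$

Fix all hidden indices except $\theta=\theta_{l,i}$. Let $H$ be the history at the start of the campaign containing $t$. That start is a stopping time, because a campaign's size is chosen before it begins. The event $E=\{\operatorname{dep}_l(t)<i\}$ is a function of $H$ that does not involve $\theta$.

Define a reference environment $\mathbb P'$ by replacing the $l$th term of the sum in $g$ with the constant $1$ on $I_{l,i-1}(z)$. This environment does not depend on $\theta$. It differs from the null only on that cell, where both means change by at most $\gamma$. Let $\Lambda_\theta$ be the likelihood ratio of the null to $\mathbb P'$ over the first $T$ hits of the cell in $H$. On $E$ it is the density of $H$, and (11) gives $\mathbb E'\Lambda_\theta^2\le\sqrt Q$.

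Given $H$, the logging rule for customer $t$ is fixed, and $x_t$ is fresh. Let $\phi(x,d)$ be the probability that this rule chooses an action in $I_{l,i-1}(z)$ whose $i$th digit is $d$. Put
$$\zeta_\theta(H)=\mathbb E_x\sum_{d=1}^b\phi(x,d)\big(\mathbf 1\{d_{i,\theta}=d\}-1/b\big).$$
This is the conditional probability of hitting $I_{l,i}$, minus $1/b$ times that of hitting $I_{l,i-1}$.

As $\theta$ varies, the functions $\mathbf 1\{d_{i,\theta}=d\}-1/b$ are orthogonal in $L^2(\mathcal P\times\text{counting measure})$. They and $\phi$ have norm at most one. Bessel's inequality gives $\sum_\theta\zeta_\theta^2\le1$. By Cauchy–Schwarz,
$$\operatorname*{avg}_\theta\mathbb E'[\Lambda_\theta\zeta_\theta\mathbf 1_E]\le Q^{1/4}Q^{-1/2}=Q^{-1/4}.$$
Averaging over the other hidden indices proves (13).

**Early hits are rare.** Write $a_i$ for the left side of (13), with $a_0=0$. Then (13) reads
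$$a_i\le\frac1b\Big(a_{i-1}+\mathbb P\big(y_t\in I_{l,i-1},\ \operatorname{dep}_l(t)=i-1\big)\Big)+Q^{-1/4}.$$
Summing over $i$ and using $b\ge2$ gives
$$\sum_{i=1}^Ma_i\le\frac2b\,\mathbb P(y_t\in I_{l,0})+2MQ^{-1/4}.$$
Define the number of early hits by
$$X_l=\sum_t\sum_{i=1}^M\mathbf 1\{y_t\in I_{l,i},\ \operatorname{dep}_l(t)<i\}.$$
The blocks are disjoint and $Q^{1/4}\ge K$. So (12) yields
$$\sum_l\mathbb EX_l\le n\big(2/b+2k'MQ^{-1/4}\big)\le4n/b.\tag{14}$$

**Exploring a site requires early hits.** Let $S_l$ be the number of hits of $J_l$, and suppose $S_l>T$. Let $j_i$ be the campaign in which $I_{l,i}$ receives its $(T+1)$st hit. Then $1\le j_0\le\dots\le j_M\le R$. At least $M+1-R$ indices $i\ge1$ therefore satisfy $j_i=j_{i-1}$.

For each such $i$, we have $\operatorname{dep}_l(t)<i$ throughout campaigns $1,\dots,j_i$. The first $T$ hits of $I_{l,i}$ are thus all counted in $X_l$. Hence $X_l\ge(M+1-R)T$. By (14) and Markov's inequality,
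$$\operatorname*{avg}_l\mathbb P(S_l>T)\le\frac{4n}{bk'(M+1-R)T}.$$

Suppose $n\le bk'(M+1-R)T/8$. Then $n\le KT$ by (12). Some site and some value of the hidden indices satisfy the hypotheses of Lemma 2, so the procedure fails.

Finally, $b\gtrsim B$, $k'\gtrsim1/\varepsilon$, $T\gtrsim\log N/(R\varepsilon^2)$, and $M+1-R\ge\max(1,R/\log B)$. Multiplying these bounds proves part (c). ∎

## Appendix C: Proofs of Propositions 3 and 4

**Proposition 3.** Take a chain partition attaining (2), and divide $[0,1]$ into $2k$ equal intervals. Within each chain, group the actions by the interval containing their cost. Round each action up to the largest action in its group. At most $2w$ actions remain. The rounded version $\bar\pi$ of any policy satisfies
$$V(\bar\pi)\ge V(\pi),\qquad C(\bar\pi)\le C(\pi)+\varepsilon/2.$$

Log uniformly on the remaining actions. By Bernstein's inequality and a union bound, $O(w\varepsilon^{-2}\log N)$ samples suffice for the following to hold with probability $0.8$. Importance weighting estimates every $V(\bar\pi)$ within $\varepsilon/2$, and averaging the known costs estimates every $C(\pi)$ within $\varepsilon/4$.

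Return the $\bar\pi$ with the largest estimated value among those with $\hat C(\pi)\le m+\varepsilon/4$. The optimal feasible policy passes this test, so the loss in value is at most $\varepsilon$. The returned policy costs at most $m+\varepsilon$. ∎

**Proposition 4.** Let $\pi_{ij}(x)$ maximize $f_i(x,\cdot)-f_j(x,\cdot)$, and define
$$d(u)=\max_{i,j}|\mathbb E\,u(x,\pi_{ij}(x))|.$$
Then $d(u)\le\|u\|_*$, with equality when $u=f_i-f_j$.

Use Proposition 1 to evaluate these $N^2$ policies within $\varepsilon/4$. By Hoeffding's inequality, the logged features also give their values under every model within $\varepsilon/4$. Choose the model whose estimated values are closest to $\hat V$ in maximum norm. For every $i$, we then have $d(f_{\hat\imath}-f)\le d(f_i-f)+\varepsilon$. Therefore
$$\|f_{\hat\imath}-f\|_*\le d(f_{\hat\imath}-f_i)+\|f_i-f\|_*\le3\|f_i-f\|_*+\varepsilon.\qquad∎$$

## Appendix D: Proof of Proposition 5

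We change only the construction of $W_t$. We use the random playouts of Rakhlin and Sridharan (2016), with sparse noise as in Syrgkanis et al. (2016).

Every credit is at most $\bar c=\min(R,\sqrt v)$, by Appendix A.2. Put $\beta=2\bar c/v\le1/2$. Let $Z\in\mathbb R^K$ have independent coordinates, each equal to $4v$ with probability $\beta$, to $-4v$ with probability $\beta$, and to zero otherwise.

**Lemma 3.** *Let $F$ be a fixed vector maximized at $a^*$. Let $G$ be a random vector with $|G(a)|\le v$ and $\mathbb E|G(a)|\le2\bar c$ for all $a$. Then*
$$\mathbb E\max_a\big(F(a)+G(a)\big)\le\mathbb EG(a^*)+\mathbb E\max_a\big(F(a)+Z(a)\big).$$

*Proof.* Shift $F$ so that $F(a^*)=0$. The variable $X_a=(G(a)-G(a^*))_+$ lies in $[0,2v]$ and has mean at most $2v\beta$. By convexity, for $u\ge0$,
$$\mathbb E(X_a+F(a)-u)_+\le\beta(2v+F(a)-u)_+ .$$
Let $\nu(u)$ count the $a\ne a^*$ with $2v+F(a)>u$. Since $\nu$ is nonincreasing,
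$$\mathbb E\max_a(F+G)(a)-\mathbb EG(a^*)\le\min_{u\ge0}\Big(u+\beta\int_u^\infty\nu\Big)=\int_0^\infty\min(1,\beta\nu).$$

If an action counted by $\nu(u)$ has $Z(a)=4v$, then $F(a)+Z(a)>2v+u>2u$. Apply Jensen's inequality to $Z(a^*)$ and integrate the tail. This gives
$$\mathbb E\max_a(F+Z)(a)\ge2\int_0^\infty(1-e^{-\beta\nu})\ge\int_0^\infty\min(1,\beta\nu).\qquad∎$$

**The procedure.** A *playout* at time $t$ draws fresh unlabeled customers $x'_u$ and independent copies $Z_u$ of $Z$, for $t<u\le n$. One oracle call then returns a maximizer of
$$\sum_{u<t}G_u(\pi)+\sum_{u>t}Z_u(\pi(x'_u)).\tag{15}$$
Let $\bar W_t$ be the law of this maximizer. Let $W_t$ be the empirical distribution of $n'=\lceil KR^2/\varepsilon^2\rceil$ independent playouts. This uses $nn'$ oracle calls in total, and the logging policies are computed from the stored lists. The playouts do not use record $t$, so (6)–(10) still hold once they are included in the past.

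**Total gap.** Define
$$\Psi_t=\mathbb E_{x',Z}\max_\pi\Big(\sum_{u\le t}G_u(\pi)+\sum_{u>t}Z_u(\pi(x'_u))\Big).$$
Fix $x_t$ and a playout independent of the procedure. Let $F(a)$ be the maximum of (15) over policies with $\pi(x_t)=a$, discarding actions that no policy takes. By (7), $\mathbb E'_t|G_t(a)|\le2\bar c$, so Lemma 3 applies. Since $x_t$ has the law of $x'_t$,
$$\mathbb E\Psi_t\le\mathbb E\Psi_{t-1}+\mathbb E\sum_\pi\bar W_t(\pi)\,G_t(\pi).$$

The laws of $\pi(x_t)$ under $\bar W_t$ and $W_t$ have expected $\ell_1$ distance at most $\sqrt{K/n'}$. Also $0\le\mathbb E'_tG_t(a)\le R$. By (8), the last term above is therefore at most $4\tau+\varepsilon$.

Each coordinate of $Z$ is centered, is bounded by $4v$, and has variance at most $64Rv$. Bernstein's maximal inequality gives $\Psi_0\lesssim\sqrt{nRv\log N}+v\log N$. For $n\ge Rv\varepsilon^{-2}\log N$, we conclude that
$$\mathbb E\max_\pi\sum_tG_t(\pi)=\mathbb E\Psi_n\lesssim\varepsilon n.$$

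**Accuracy.** Put
$$\Delta_U=\max_\pi\Big(nV(\pi)-\sum_tU_t(\pi)\Big)_+,\qquad\Delta_D=\max_\pi\Big(\sum_tD_t(\pi)-nV(\pi)\Big)_+ .$$
By (9), (10) and Jensen's inequality, each has expectation at most $2\eta vn+\eta^{-1}\log(N+1)\lesssim\varepsilon n$. Moreover,
$$n\max_\pi|\hat V(\pi)-V(\pi)|\le\max_\pi\sum_tG_t(\pi)+2\Delta_U+\Delta_D.$$
The expected uniform error is therefore $O(\varepsilon)$. Markov's inequality and a constant rescaling of $\varepsilon$ complete the proof. By (2), this rescaling changes $w$ by at most a constant factor. ∎
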